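# On the Correctness of the Project-and-Lift Algorithm for Hilbert Bases and Extreme Rays

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that Hemmecke's project-and-lift algorithm computes the minimal generators of $\Lambda\cap\mathbb{R}^n_+$ for every lattice $\Lambda\subseteq\mathbb{Z}^n$. A single exchange argument shows that a minimal generator whose projection decomposes is the sum of two minimal generators of smaller degree. This yields the correctness of the completion procedure, of its truncation, and of its version ordered by degree, without any rewriting of linear combinations. The algorithm for extreme rays is treated as well.

## 1 Introduction

Many questions in integer programming, commutative algebra and topology ask for the non-negative vectors of a lattice. These vectors form a monoid, which is described by its indecomposable members.

**Definition 1.1** *Let $N$ be the intersection of a sublattice of $\mathbb{Z}^n$ with a closed orthant. A non-zero element of $N$ is a minimal generator if it is not the sum of two non-zero elements of $N$.*

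By induction on the $1$-norm these elements generate $N$, and every generating set must contain them. Pottier [9] computes them by a completion procedure. Hemmecke [5] runs such a procedure on one coordinate at a time, and Bruns and Ichim [1, Section 7] describe a closely related method that cuts a cone by one halfspace at a time. See [2] for an application to topology. The main result of [5] is that its project-and-lift algorithm solves the following problem.

**Problem 1.2** *From generators of a lattice $\Lambda\subseteq\mathbb{Z}^n$ with real span $L$, find the minimal generators of $\Lambda\cap\mathbb{R}^n_+$ and the extreme rays of $L\cap\mathbb{R}^n_+$.*

The proof in [5] writes a minimal generator as a combination of computed vectors, with arbitrarily many terms, and improves this combination by substituting reductions made during the run. We work instead with sums of two lattice vectors, which need not have been computed. If such a sum has the least possible cancellation, both summands turn out to be minimal generators. The algorithm is then correct by induction.

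Section 2 proves termination and correctness for minimal generators [5, Lemma 2.5], for every order of computation and with or without upper bounds. Section 3 deduces the faster algorithm of [5, Section 3], and Section 4 treats extreme rays [5, Lemma 4.3]. All of these algorithms are Hemmecke's. In Section 5 we compare the proofs and say which ideas are borrowed.

## 2 Lifting of Minimal Generators

Assume $\Lambda\ne\{0\}$. After integer row operations and a permutation of the coordinates, $\Lambda$ has a basis $p_1,\dots,p_s$ in which $p_i$ begins with $i-1$ zeros followed by an entry $p_{i,i}>0$.

**Definition 2.1** *Let $\pi_j$ be the projection onto the first $j$ coordinates. Put $K_j:=\pi_j(\Lambda)$ and $K_j^\pm:=K_j\cap(\mathbb{R}^{j-1}_+\times\mathbb{R}_\pm)$, and let $H_j^\pm$ be the set of minimal generators of $K_j^\pm$.*

We know $H_1^+=\{(p_{1,1})\}$ and want $H_n^+$. So fix $1\le j<n$ and suppose that the finite set $H_j^+$ has been found. Write $x\in\mathbb{R}^{j+1}$ as $(\bar x,x')$, where $x'$ is the last coordinate, and put

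$$M:=K_{j+1}^+\cup K_{j+1}^-=\{x\in K_{j+1}:\bar x\ge0\},\qquad H:=H_{j+1}^+\cup H_{j+1}^-.$$

The *degree* of $x\in M$ is $\|\bar x\|_1$. It is additive on the monoid $M$.

A non-zero $x\in M$ lies outside $H$ exactly when

$$x=a+b\quad\text{for some non-zero } a,b\in M \text{ with } a'b'\ge0. \tag{1}$$

For $g,x\in M$ write $g\sqsubseteq x$ if $\bar g\le\bar x$ and $g'$ lies in the closed interval between $0$ and $x'$. By (1), $H$ is the set of minimal elements of $M\setminus\{0\}$ in this partial order. Only finitely many vectors lie below a given one, so every non-zero $x\in M$ has some $g\in H$ with $g\sqsubseteq x$.

A *lift* of $v\in K_j$ is a vector $x\in K_{j+1}$ with $\bar x=v$. The shape of the basis shows that lifts are unique if $j\ge s$. If $j<s$, they are unique up to integer multiples of

$$e:=\pi_{j+1}(p_{j+1})=(0,\dots,0,p),\qquad p:=p_{j+1,j+1}.$$

The input set $F$ consists of one lift $f$ of each element of $H_j^+$. If $j<s$, we take the lifts with $0\le f'<p$, and we also include $e$ and $-e$. Two vectors $x,y$ with $x'y'<0$ have the *S-vector* $x+y$. Other pairs have none.

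**Algorithm 2.2** *(Completion, [5, Algorithms 2.3 and 2.4])*

Start with $G:=F$ and with the set $C$ of all S-vectors of pairs from $F$. While $C\neq\emptyset$, do the following.

1. Remove any vector $c$ from $C$.
2. As long as some $g\in G$ satisfies $g\sqsubseteq c$, replace $c$ by $c-\alpha g$, where $\alpha$ is the largest integer with $\alpha g\sqsubseteq c$.
3. If now $c\ne0$, add to $C$ the S-vectors of $c$ with the elements of $G$, and add $c$ to $G$.

Return $G$.

Call $z=x+y$ a *splitting* of $z$ if $x,y\in M$ and $\bar x,\bar y\ne0$. Both summands then have smaller degree than $z$. The following lemma is the heart of the proof.

**Lemma 2.3** *If $z\in H$ has a splitting, then it has a splitting $z=x+y$ with $x,y\in H$ and $x'y'<0$.*

**Proof.** Take a splitting with $|x'|+|y'|$ least. Since $z\in H$, we have $x'y'<0$. Suppose that $x\notin H$, and write $x=a+b$ as in (1).

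We may assume $\bar a\ne0$ and $b'\ne0$. Indeed, $a$, $b$, $\bar x$ and $x'$ are non-zero, so if $\bar a=0$ or $b'=0$, then $\bar b\ne0$ and $a'\ne0$, and we swap $a$ and $b$.

Now $z=a+(b+y)$ is a splitting. As $b'$ has the sign of $x'$, which is opposite to that of $y'$,

$$|a'|+|b'+y'|<|a'|+|b'|+|y'|=|x'|+|y'|.$$

This contradicts our choice. Hence $x\in H$, and by symmetry $y\in H$. $\square$

The remaining elements of $H$ come directly from the input.

**Lemma 2.4** *If $z\in H$ has no splitting, then $z\in F$, or $j<s$ and $z$ is the S-vector of some $f\in F$ and $-e$.*

**Proof.** If $\bar z=v+w$ with non-zero $v,w\in K_j^+$, any lift $x$ of $v$ gives a splitting $z=x+(z-x)$. Hence $\bar z\in H_j^+\cup\{0\}$. For $j\ge s$ lifts are unique, and so $z\in F$.

Let $j<s$ and $z\ne\pm e$. Then $\pm e\not\sqsubseteq z$, so $|z'|<p$, and in particular $\bar z\ne0$. The lift $f\in F$ of $\bar z$ has $0\le f'<p$ and differs from $z$ by a multiple of $e$. Thus $z=f$, or $z=f-e$ with $f'>0$. $\square$

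**Theorem 2.5** *Whatever choices are made in Steps 1 and 2, Algorithm 2.2 stops, and its output contains $H_{j+1}^+\cup H_{j+1}^-$.*

**Proof.** Throughout the run, $C\subseteq M$ and $G\subseteq M\setminus\{0\}$. Step 2 ends because $\|c\|_1$ decreases.

Suppose that Step 3 adds an infinite sequence of vectors to $G$. Pass to a subsequence lying in one orthant. Every infinite sequence in $\mathbb{Z}_+$ has an infinite non-decreasing subsequence, so we may arrange, one coordinate at a time, that all coordinates are non-decreasing in absolute value. Then an earlier vector lies $\sqsubseteq$-below a later one, which Step 2 excludes. Hence there are only finitely many insertions into $G$ and $C$, and the algorithm stops.

Any $z\in H$ that enters $C$ ends up in $G$. For when $z$ is removed from $C$, the only vector that could reduce it is $z$ itself, so either $z\in G$ already or Step 3 adds it.

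Now use induction on the degree of $z\in H$. By Lemmas 2.3 and 2.4, $z$ lies in $F\subseteq G$, or is the S-vector of two elements of $F$, or is the S-vector of two elements of $H$ of smaller degree. In the last two cases both elements belong to the final set $G$. Thus $z$ entered $C$, and so $z\in G$. $\square$

Consequently $H$ is finite and consists of the $\sqsubseteq$-minimal elements of $G$. Those with $z'\ge0$ form $H_{j+1}^+$, which completes the step from $j$ to $j+1$.

Upper bounds $u\in(\mathbb{Z}_+\cup\{\infty\})^n$ are covered by the same proof, since the induction for $z$ uses only vectors $x$ with $\bar x\le\bar z$. If we omit all input vectors and S-vectors with $\bar x\not\le\pi_j(u)$, the algorithm therefore still stops and finds every $z\in H$ with $\bar z\le\pi_j(u)$.

## 3 Ordering the Computation by Degree

Let $\mathcal{G}_k$ be the set of elements of $H$ of degree $k$, and let $\mathcal{G}_{\le k}:=\mathcal{G}_0\cup\dots\cup\mathcal{G}_k$. Thus $\mathcal{G}_0=\{e,-e\}$ if $j<s$, and $\mathcal{G}_0=\emptyset$ otherwise.

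Let $F^*$ consist of $F$ and, if $j<s$, the S-vectors of elements of $F$ with $-e$. For $k\ge1$, let $C_k$ be the set of vectors of degree $k$ that lie in $F^*$ or are S-vectors of pairs from $\mathcal{G}_{\le k-1}$.

**Corollary 3.1** *Let $k\ge1$. Then $\mathcal{G}_k\subseteq C_k$. A vector $c\in M$ of degree $k$ lies in $\mathcal{G}_k$ if and only if no $g\in\mathcal{G}_{\le k-1}$ satisfies $g\sqsubseteq c$.*

**Proof.** The inclusion follows from Lemmas 2.3 and 2.4. If such a $g$ exists, then $c$ is not minimal. Conversely, if $c=a+b$ as in (1), one summand has degree at most $k/2<k$, and any element of $H$ below that summand serves as $g$. $\square$

So the sets $\mathcal{G}_1,\mathcal{G}_2,\dots$ are obtained in turn by comparisons, with no reductions and no superfluous vectors. The next statement tells us when to stop. Its hypothesis is eventually met because $H$ is finite.

**Corollary 3.2** *If all elements of $F$ have degree at most $k$ and $\mathcal{G}_{k+1}=\dots=\mathcal{G}_{2k}=\emptyset$, then $H=\mathcal{G}_{\le k}$.*

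**Proof.** Otherwise take $z\in H$ of least degree exceeding $k$. Then $z\notin F^*$, so $z$ is a sum of two elements of $H$ of smaller degree. These lie in $\mathcal{G}_{\le k}$. Hence $z$ has degree at most $2k$, a contradiction. $\square$

The condition on $F$ is missing from the statement of [5, Lemma 3.3], although the proof there uses it. It cannot be dropped. For the lattice with basis $(1,0,0)$, $(0,3,0)$ and $j=2$, the set $\mathcal{G}_2$ is empty and $\mathcal{G}_3$ is not.

## 4 Lifting of Extreme Rays

Put $L_j^\pm:=\pi_j(L)\cap(\mathbb{R}^{j-1}_+\times\mathbb{R}_\pm)$, and let $R_j^\pm$ contain one non-zero vector from each extreme ray of this cone. We use the textbook fact that a pointed polyhedral cone is generated by its finitely many extreme rays [10, Chapter 8].

If $z$ spans an extreme ray of one of these cones $P$, then

$$g\in P\setminus\{0\},\ \operatorname{supp}(g)\subseteq\operatorname{supp}(z)\quad\Longrightarrow\quad g\in\mathbb{R}_{>0}\,z, \tag{2}$$

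because $z=\varepsilon g+(z-\varepsilon g)$ is a sum within $P$ for small $\varepsilon>0$.

Start with $R_1^+=\{(p_{1,1})\}$. For the step from $j$ to $j+1$, Algorithm 2.2 is modified as in [5, Section 4]:

- $F$ consists of one lift to $\pi_{j+1}(L)$ of each element of $R_j^+$, together with $\pm e$ if $j<s$.
- The S-vector of $x,y$ with $x'y'<0$ is $x-(x'/y')y$. Its last coordinate is $0$.
- Step 2 applies when $\operatorname{supp}(g)\subseteq\operatorname{supp}(c)$, with $\alpha:=\min\{c_i/g_i: i\le j,\ g_i\ne0\}$.

**Lemma 4.1** *Every $z\in R_{j+1}^+\cup R_{j+1}^-$ is a positive multiple of an element of $F$ or of the S-vector of two elements of $F$.*

**Proof.** Express $\bar z$ as a non-negative combination of $R_j^+$ and lift this expression. If $j<s$, correct the last coordinate by a multiple of $e$. This writes $z$ as a positive combination of vectors $f_i\in F$, at most one of which has $\bar f_i=0$. All of them satisfy $\operatorname{supp}(\bar f_i)\subseteq\operatorname{supp}(\bar z)$.

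If some $f_i'$ has the same sign ($+$, $-$ or $0$) as $z'$, apply (2) to $f_i$. Otherwise $z'=0$ and two of the $f_i'$ have opposite signs. The S-vector of this pair is non-zero and non-negative, and its support lies in $\operatorname{supp}(z)$, so (2) applies to it. $\square$

**Theorem 4.2** *The modified algorithm stops, and its output contains a positive multiple of every element of $R_{j+1}^+\cup R_{j+1}^-$.*

**Proof.** In Step 2 we always have $c\ge0$ and $c'=g'=0$, and each subtraction shrinks $\operatorname{supp}(c)$. Vectors added to $G$ thus have last coordinate $0$ and create no S-vectors. Hence the algorithm stops.

Let $z\in R_{j+1}^+\cup R_{j+1}^-$. By Lemma 4.1, a positive multiple $c$ of $z$ lies in $F$ or in the initial set $C$. In the latter case, any $g\in G$ that reduces $c$ has $g'=0$, so it lies in both cones and is a positive multiple of $z$ by (2). If there is no such $g$, Step 3 adds $c$. $\square$

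The support of every non-zero vector of $L_{j+1}^+$ contains the support of an extreme ray. By (2), we therefore obtain $R_{j+1}^+$ by keeping one vector for each inclusion-minimal support in $G\cap L_{j+1}^+$. This completes the solution of Problem 1.2.

## 5 Comparison with Earlier Proofs

The correctness proof for minimal generators in [5] has three ingredients:

- the input generates $M$;
- every S-vector of two output vectors has a sign-compatible representation by output vectors, extracted from the run;
- substituting such a representation into a combination $\sum\alpha_iv_i$ lowers $\sum\alpha_i|v_i'|$.

None of these statements is needed in Sections 2 and 3. Their place is taken by Lemma 2.3, which involves three summands and one inequality and does not mention the algorithm. For correctness we use only that Step 2 stays in $M$ and cannot destroy a missing minimal generator. In particular, the proof of Theorem 2.5 applies unchanged if reducible S-vectors are discarded instead of reduced, whatever the order in which they are selected.

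Several ideas are inherited. Minimizing cancellation comes from [5]; see also [6]. The closest argument we know is that of [7, Lemma 3.3], for Graver bases. It already uses induction on the norm of the projection, the discarding of reducible vectors, and the fact that a minimal vector in $C$ reaches $G$. It uses them in addition to the rewriting of combinations with many terms. The statement corresponding to Theorem 2.5 for cuts by halfspaces is [1, Lemma 15], whose proof, as we recall it, also combines induction on the degree with an optimal combination of many terms.

The termination argument in Theorem 2.5 is that of [5], with the usual proof of Dickson's lemma [3] written out. Lemma 4.1 is the basic step of the double description method [4, 8]; it replaces the linear program and the rewriting in the proof of [5, Lemma 4.3].

The conclusion of Lemma 2.3 can essentially be read off from [5, Section 3] once the algorithm is known to be correct. Our contribution is to prove it directly and to derive the correctness statements from it. We have not seen this argument elsewhere.
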